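# A Short Derivation of the Itakura–Saito Projection for Nonnegative Trigonometric Polynomials

Claude

*Autonomous unpublished manuscript*

***Abstract*—Chao and Vandenberghe showed that the Itakura–Saito projection on the normalized nonnegative trigonometric polynomials of degree at most $p$, with real coefficients, reduces to a scalar equation that involves a shifted Toeplitz matrix. We give an elementary proof of this result and of its extension to closed convex superlinear penalties on the total power. One polynomial long division identifies the solution, and the inequality $\log t\le t-1$ proves that it is optimal. Spectral factorization, semidefinite duality, the Jury test, and the theory of Legendre functions are not needed. The proof also locates the optimal multiplier. As a consequence, in exact arithmetic and given the entropy gradient at the reference point, a projection takes a number of Toeplitz solves that is logarithmic in $p$ and in the magnitude of the data, and doubly logarithmic in the inverse accuracy.**

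## I. Introduction

Many estimation and design problems in signal processing constrain a trigonometric polynomial to be nonnegative [1]. For $x=(x_0,\ldots,x_p)\in\mathbf R^{p+1}$, the constraint is $x\in K$, where

$$F_x(e^{\mathrm j\omega})=x_0+2\sum_{k=1}^p x_k\cos k\omega,\qquad K=\{x\mid F_x(e^{\mathrm j\omega})\ge0\ \ \forall\omega\}. \tag{1}$$

The interior of $K$ consists of the $x$ with $F_x>0$. Specialized interior-point methods handle this constraint in $O(p^3)$ operations per iteration [2]. Chao and Vandenberghe [3] obtained a roughly quadratic cost per iteration from a Bregman proximal gradient method [4]. They used the negative entropy and the *Itakura–Saito distance*,

$$\phi(x)=-\int\log F_x,\qquad d(x,v)=\int\Big(\frac{F_x}{F_v}-\log\frac{F_x}{F_v}-1\Big), \tag{2}$$

defined for $x\in K\setminus\{0\}$ and $v\in\operatorname{int}K$. An integral without limits will always denote the average over the unit circle. Since $\log t<t-1$ for $t\ne1$, we have $d(x,v)\ge0$, with equality only if $x=v$.

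Gradients are taken for the inner product $\langle x,y\rangle=x_0y_0+2\sum_{k\ge1}x_ky_k$. Differentiation under the integral sign gives

$$\nabla\phi(v)_k=-\int\frac{\cos k\omega}{F_v},\qquad k=0,\ldots,p, \tag{3}$$

and therefore

$$d(x,v)=\phi(x)-\langle\nabla\phi(v),x\rangle-\phi(v)-1. \tag{4}$$

The basic step of the method is the generalized projection

$$\text{minimize}\quad\langle a,x\rangle+d(x,v)\qquad\text{subject to}\quad x_0=1, \tag{5}$$

for given $a\in\mathbf R^{p+1}$ and $v\in\operatorname{int}K$. With $c=a-\nabla\phi(v)$, this differs only by a constant from

$$\text{minimize}\quad\langle c,x\rangle+\phi(x)\qquad\text{subject to}\quad x_0=1. \tag{6}$$

Our aim is a short proof of the main result of [3, §V], which solves (6). Let $\mathcal T(c)$ be the symmetric Toeplitz matrix with first column $c$, let $\mu$ be its smallest eigenvalue, and let $e=(1,0,\ldots,0)$. For $\lambda>-\mu$, put $b=b(\lambda)=(\mathcal T(c)+\lambda I)^{-1}e$. Then $b_0>0$, and we define

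$$x(\lambda)=\frac{\mathcal D(bb^T)}{b_0},\qquad r(\lambda)=\frac{b^Tb}{b_0},\qquad h(\lambda)=\log b_0+\lambda-1, \tag{7}$$

where $\mathcal D(bb^T)_k=\sum_{i=0}^{p-k}b_ib_{i+k}$. Note that $x(\lambda)_0=r(\lambda)$.

**Theorem** (Chao and Vandenberghe). *The following hold for every $c\in\mathbf R^{p+1}$.*

1. *The equation $r(\lambda)=1$ has exactly one root $\lambda^\star$ in $(-\mu,\infty)$. The vector $x(\lambda^\star)$ lies in $\operatorname{int}K$ and is the unique solution of (6).*
2. *The function $h$ is strictly convex and tends to $\infty$ at both ends of $(-\mu,\infty)$. Its derivative $h'=1-r$ increases from $-\infty$ to $1$. The Lagrange dual of (6) is to maximize $-h$, and the duality gap is zero.*
3. *Newton's method for minimizing $h$, started in $(-\mu,\lambda^\star)$ and run with unit steps, converges monotonically to $\lambda^\star$. A step can be computed by solving two positive definite Toeplitz systems.*
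4. *Let $g$ be a closed convex function with $\operatorname{dom}g\subseteq[0,\infty)$, finite at some positive point, with $g(t)/t\to\infty$ as $t\to\infty$. Let $g^*$ be its conjugate. Then $H(\lambda)=\log b_0(\lambda)+g^*(\lambda)-1$ has a unique minimizer $\lambda_g$ in $(-\mu,\infty)$, and $x(\lambda_g)\in\operatorname{int}K$ is the unique solution of*
$$\text{minimize}\quad\langle c,x\rangle+\phi(x)+g(x_0). \tag{8}$$
*The optimal value is $-H(\lambda_g)$.*

Closedness of $g$ and finiteness at a positive point are implicit in [3]. Without them (8) may have no solution.

The only earlier proof we know is the one in [3]. It expresses $\phi$ as the value of a semidefinite program, using spectral factorization and an extremal property of the minimum-phase factor. Two applications of strong duality and the Levinson–Durbin factorization then give the conjugate of $\phi$. Legendre duality shows that the solution is interior and inverts $\nabla\phi$. Here we write down the candidate $x(\lambda)$ and show that the Lagrangian of (6) equals $d(x,x(\lambda))$ plus a constant. Optimality, uniqueness, and duality are all read from this identity.

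The ingredients have a long history. Properties (9) and (10) below are the minimum-phase and correlation-matching properties of linear prediction, which underlie Burg's maximum entropy method; see [5]–[7]. A short proof of the first by orthogonality is given in [8]. Closest to our Section II is the argument based on a Lyapunov equation for a companion matrix, found in state-space form in [9] and [10, §4]. Our long division is that argument written for polynomials, and we prove it in full. The Lagrangian identity is an instance of the three-point identity for Bregman distances [11]. The scalar equation has an analog for Burg's entropy on the positive orthant [12, §6.9]. Our contribution is the direct proof of the theorem, together with a bound on the number of iterations. In [3] that number is observed experimentally, and monotone convergence is stated without proof.

Section II contains the long division, and Section III deduces parts 1, 2, and 4 of the theorem. The projection formula itself needs only Sections II and III-A. Section IV discusses complexity. The convergence of Newton's method is proved in the Appendix.

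## II. Yule–Walker equation

Suppose $S=\mathcal T(y)$ is positive definite and $Sb=e$. Define $\mathcal B(z)=b_0+b_1z+\cdots+b_pz^p$ and $\hat x=\mathcal D(bb^T)/b_0$, so that $F_{\hat x}=|\mathcal B|^2/b_0$ on the unit circle. This section establishes three facts:

$$\mathcal B(z)\neq0\ \text{ for }|z|\le1,\quad\text{so that }\hat x\in\operatorname{int}K, \tag{9}$$

$$\nabla\phi(\hat x)=-y, \tag{10}$$

$$\frac1{(p+1)\lambda_{\min}(S)}\le\frac{b^Tb}{b_0}\le\frac1{\lambda_{\min}(S)}. \tag{11}$$

### A. Long division

Identify a real polynomial $Q$ of degree at most $p$ with its coefficient vector $q$, and write $\|Q\|_S^2=q^TSq$. Since $b^TSq=Q(0)$, we have $\|\mathcal B\|_S^2=b_0$, and $\mathcal B$ is $S$-orthogonal to the polynomials that vanish at zero. Since $S$ is Toeplitz, $\|zQ\|_S=\|Q\|_S$ when $\deg Q<p$.

Divide $Q_0=Q$ by $\mathcal B$ in ascending powers of $z$:

$$Q_n=w_n\mathcal B+zQ_{n+1},\qquad w_n=Q_n(0)/b_0,\qquad \deg Q_{n+1}<p.$$

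The two terms in this sum are orthogonal, so $\|Q_n\|_S^2=b_0w_n^2+\|Q_{n+1}\|_S^2$. After $n$ steps,

$$Q=\mathcal B\sum_{k<n}w_kz^k+z^nQ_n, \tag{12}$$

$$\|Q\|_S^2=b_0\sum_{k<n}w_k^2+\|Q_n\|_S^2. \tag{13}$$

By (13), $\sum w_k^2<\infty$, so $w_n\to0$. Applying (12) to $Q_n$, with $p+1$ steps, shows that $Q_n$ consists of the terms of degree at most $p$ in $(w_n+\cdots+w_{n+p}z^p)\mathcal B$. Hence the coefficients of $Q_n$ tend to zero.

If $\mathcal B(\zeta)=0$, then (12) with $Q=1$ reads $1=\zeta^nQ_n(\zeta)$. Since $Q_n(\zeta)\to0$, this forces $|\zeta|>1$, which proves (9).

For any $Q$, (12) now shows that $\sum_{k<n}w_kz^k$ converges to $Q/\mathcal B$ uniformly on the unit circle. By Parseval's identity, the limit of (13) is

$$q^TSq=b_0\int\frac{|Q|^2}{|\mathcal B|^2}=\int\frac{|Q|^2}{F_{\hat x}}. \tag{14}$$

### B. Gradient and eigenvalue bounds

On the circle $|Q|^2=\sum_{i,k}q_iq_k\cos(i-k)\omega$. By (3), the right-hand side of (14) is therefore $q^T\mathcal T(-\nabla\phi(\hat x))q$. Symmetric matrices with the same quadratic form are equal, so (10) holds.

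The Cauchy–Schwarz inequality gives $F_{\hat x}\le(p+1)b^Tb/b_0$. Substituting this in (14) and using $\int|Q|^2=q^Tq$ gives the first inequality in (11). The second follows from $b_0=b^TSb\ge\lambda_{\min}(S)\,b^Tb$.

## III. Entropic proximal operators

We apply Section II with $y=c+\lambda e$ and $\lambda>-\mu$. Thus $S=\mathcal T(c)+\lambda I$, $\lambda_{\min}(S)=\lambda+\mu$, and $\hat x=x(\lambda)\in\operatorname{int}K$.

### A. Projection

The inequalities (11) become

$$\frac1{(p+1)(\lambda+\mu)}\le r(\lambda)\le\frac1{\lambda+\mu}. \tag{15}$$

Since $r$ is continuous, the equation $r(\lambda)=1$ has a root $\lambda^\star$, and

$$\frac1{p+1}\le\lambda^\star+\mu\le1. \tag{16}$$

By (9), $\log|\mathcal B|$ is harmonic near the closed unit disk, so its average over the circle is $\log b_0$. Hence $\phi(x(\lambda))=-\log b_0$. Substituting this value and the gradient (10) in (4), with $v=x(\lambda)$, we obtain

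$$\boxed{\ \langle c,x\rangle+\phi(x)+\lambda(x_0-1)=d(x,x(\lambda))-h(\lambda)\ } \tag{17}$$

for all $x\in K\setminus\{0\}$ and $\lambda>-\mu$.

On the feasible set of (6), the objective therefore equals $d(x,x(\lambda^\star))-h(\lambda^\star)$. The point $x(\lambda^\star)$ is feasible because $r(\lambda^\star)=1$. It is thus the unique solution, and the optimal value is $-h(\lambda^\star)$. Any other root yields the same solution, and the solution determines the root through $\nabla\phi(x(\lambda))=-c-\lambda e$. This proves part 1.

### B. Dual problem

From $b'(\lambda)=-S^{-1}b$ we get $b_0'=-b^Tb$, and then

$$h'=1-r,\qquad h''=2\,\frac{b^TS^{-1}b}{b_0}-r^2. \tag{18}$$

The Cauchy–Schwarz inequality $(b^Tb)^2\le(b^TSb)(b^TS^{-1}b)$ shows that $h''\ge r^2>0$. By (15), $h'\to1$ as $\lambda\to\infty$. Also $h'\le1-1/((p+1)(\lambda+\mu))$, so $h'$ tends to $-\infty$ at $-\mu$ and is not integrable there. Hence $h\to\infty$ at both ends of its domain.

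The left-hand side of (17) is the Lagrangian of (6). Its infimum $\ell(\lambda)$ over $x$ is $-h(\lambda)$ when $\lambda>-\mu$. Since $x_0>0$ on $K\setminus\{0\}$, the function $\ell(\lambda)+\lambda$ is nondecreasing on $\mathbf R$. It tends to $-\infty$ as $\lambda\downarrow-\mu$, so $\ell(\lambda)=-\infty$ for $\lambda\le-\mu$. The dual optimal value is therefore $-h(\lambda^\star)$, which proves part 2.

### C. Proximal operator

Let $g$ be as in part 4, with $g(t_0)<\infty$ and $t_0>0$. The growth assumption makes $g^*(\lambda)=\sup_t(\lambda t-g(t))$ finite on $\mathbf R$. By Section III-B, $H$ is strictly convex. Moreover,

$$H(\lambda)\ge\log b_0(\lambda)+\lambda t_0-g(t_0)-1.$$

This lower bound tends to $\infty$ at $-\mu$, because $h$ does. It also tends to $\infty$ as $\lambda\to\infty$, because its derivative $t_0-r$ tends to $t_0$. So $H$ has a unique minimizer $\lambda_g$, and it satisfies $r(\lambda_g)\in\partial g^*(\lambda_g)$.

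Now rearrange (17) as

$$\langle c,x\rangle+\phi(x)+g(x_0)=d(x,x(\lambda_g))+\big[g(x_0)+g^*(\lambda_g)-\lambda_gx_0\big]-H(\lambda_g).$$

The bracket is nonnegative. For a closed proper convex $g$, it is zero exactly when $x_0\in\partial g^*(\lambda_g)$ [13, theorem 23.5]. The first two terms on the right thus both vanish at $x=x(\lambda_g)$, and the first vanishes nowhere else. This proves part 4. A proximal stepsize $\tau>0$ is handled by replacing $a$ and $g$ with $\tau a$ and $\tau g$.

## IV. Complexity

By (18), a Newton step needs only $b=S^{-1}e$ and $S^{-1}b$, as claimed in part 3. The Levinson–Durbin algorithm tests a symmetric Toeplitz matrix for positive definiteness in $O(p^2)$ operations, and solves a positive definite Toeplitz system at the same cost [14, §4.7]. Superfast methods solve such a system in $O(p(\log p)^2)$ operations [15]. All counts refer to exact arithmetic.

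### A. Projection algorithm

The bound (16) keeps $\lambda^\star$ away from the singularity at $-\mu$, so bisection quickly finds a good starting point. Cybenko and Van Loan [16] use a similar combination of bisection and Newton's method for the smallest eigenvalue of a Toeplitz matrix.

**Algorithm IV.1.** *Itakura–Saito projection.*

**Input.** A vector $c\in\mathbf R^{p+1}$ and a tolerance $\epsilon\in(0,1)$.

**Output.** A point $\bar x\in\operatorname{int}K$ with $\bar x_0=1$ whose objective value in (6) is within $\epsilon$ of the optimum, and the gradient $\nabla\phi(\bar x)$.

**Algorithm.** Let $W=1+2\sum_{k\ge1}|c_k|$ and $[l,u]=[-c_0,\,W-c_0]$.

- While $u-l>1/(2p+2)$, take $\lambda=(l+u)/2$. If $\mathcal T(c)+\lambda I$ is positive definite and $r(\lambda)\le1$, set $u=\lambda$. Otherwise set $l=\lambda$.
- Set $\lambda=l$. While $\log r(\lambda)>\epsilon$, replace $\lambda$ with $\lambda-h'(\lambda)/h''(\lambda)$.
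- Return $\bar x=x(\lambda)/r(\lambda)$ and $\nabla\phi(\bar x)=-r(\lambda)(c+\lambda e)$.

The Appendix shows that the output is correct, and that the total number of bisection and Newton steps is at most

$$\big\lceil\log_2\big(2(p+1)W\big)\big\rceil+\big\lceil2+\log_2\log(3/\epsilon)\big\rceil. \tag{19}$$

### B. Gradient at the reference point

Passing from (5) to (6) requires $\nabla\phi(v)$. In the proximal gradient method of [3], [4], each $v$ is the output of the previous projection, so its gradient is already available. One can start at $v=e$, where $\nabla\phi(e)=-e$.

For an arbitrary $v$, the gradient is computed in [3] in $O(p^2)$ operations from the minimum-phase spectral factor, by the Jury recursion. Partial fractions give the same count, as in [17]. Suppose we are given $F_v=|A|^2$, where $A$ is a real polynomial of degree $n\le p$ with no zeros in $|z|\le1$. The case $n=0$ is trivial. For $n\ge1$, the polynomial $\hat A(z)=z^nA(1/z)$ has its $n$ zeros in $|z|<1$ and is coprime to $A$. The extended Euclidean algorithm finds, in $O(p^2)$ operations, polynomials $U$, $V$ of degree less than $n$ with $U\hat A+VA=z^n$. On the unit circle,

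$$\frac1{F_v}=\frac{z^n}{A\hat A}=\frac UA+\frac V{\hat A}.$$

The Fourier series of the last term contains only negative powers of $z$. By (3), the entries of $-\nabla\phi(v)$ are the first $p+1$ Taylor coefficients of $U/A$, which long division produces in $O(p^2)$ operations.

## V. Conclusion

Long division by the Yule–Walker polynomial shows that $x(\lambda)$ is interior, gives the entropy gradient at $x(\lambda)$, and bounds its total power. These facts lead to the identity (17), from which the Itakura–Saito projection, its dual, and the proximal extension follow. The power bound also yields the worst-case iteration count (19) for the projection. Rounding errors are not covered by this analysis.

## Appendix

We prove the convergence statement in part 3 of the theorem, and then the claims about Algorithm IV.1.

*a) Newton iteration:* Let $\mu=\mu_0\le\cdots\le\mu_p$ be the eigenvalues of $\mathcal T(c)$, and $\nu_1\le\cdots\le\nu_p$ those of its trailing principal submatrix of order $p$. Cauchy's interlacing theorem states that $\mu_{i-1}\le\nu_i\le\mu_i$ [14, §8.1]. By Cramer's rule, $b_0=\prod_i(\lambda+\nu_i)/\prod_i(\lambda+\mu_i)$. Since $r=-(\log b_0)'$,

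$$r=\sum_{i=0}^p\frac1{\lambda+\mu_i}-\sum_{i=1}^p\frac1{\lambda+\nu_i}=\int_E\frac{dt}{(\lambda+t)^2},\qquad -r'=\int_E\frac{2\,dt}{(\lambda+t)^3}, \tag{20}$$

where $E=[\mu_0,\nu_1]\cup\cdots\cup[\mu_{p-1},\nu_p]\cup[\mu_p,\infty)$.

From here on, regard $r$ as a function of $\delta=\lambda+\mu$, and put $\delta^\star=\lambda^\star+\mu$. On $E$ we have $\lambda+t=\delta+(t-\mu)$ with $t-\mu\ge0$. So (20) shows that $|r'|$ is decreasing, while $\delta^2r$ and $\delta^3|r'|$ are nondecreasing.

The Newton step from $\delta\in(0,\delta^\star]$ is

$$\delta^+-\delta=\frac{r(\delta)-1}{|r'(\delta)|}=\int_\delta^{\delta^\star}\frac{|r'(s)|}{|r'(\delta)|}\,ds.$$

The integrand lies between $(\delta/s)^3$ and $1$. In terms of $\rho=\delta/\delta^\star$, this gives

$$\tfrac12\rho(3-\rho^2)\le\rho^+\le1. \tag{21}$$

The left-hand side exceeds $\rho$ on $(0,1)$. The iterates therefore increase, and their limit must be $1$. This completes the proof of part 3.

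*b) Bisection:* Gershgorin's theorem gives $\mu\ge c_0-(W-1)$, and $\mu\le c_0$ because $c_0$ is a diagonal entry. By (16), the initial interval contains $\lambda^\star$. The bisection test succeeds exactly when $\lambda\ge\lambda^\star$, so $\lambda^\star$ stays in $[l,u]$. After $\lceil\log_2(2(p+1)W)\rceil$ steps,

$$0\le\lambda^\star-l\le\frac1{2(p+1)}\le\frac{\delta^\star}2.$$

Newton's method thus starts with $\rho_0\in[1/2,1]$.

*c) Termination and accuracy:* From (21),

$$1-\rho^+\le\tfrac12(1-\rho)^2(2+\rho)\le\tfrac32(1-\rho)^2,$$

so $1-\rho_k\le\frac23(3/4)^{2^k}$. Monotonicity of $r$ and $\delta^2r$ gives $1\le r\le\rho_k^{-2}$ at the $k$th iterate. Since $\rho_k\ge1/2$,

$$\log r\le-2\log\rho_k\le4(1-\rho_k)\le3\,(3/4)^{2^k}.$$

This is at most $\epsilon$ once $2^k\ge4\log(3/\epsilon)$, which proves (19).

The output $\bar x=x(\lambda)/r$ is feasible and interior. By (17), its objective value is $d(\bar x,x(\lambda))-h(\lambda)$, and the optimal value is at least $-h(\lambda)$. Its suboptimality is therefore at most

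$$d(\bar x,x(\lambda))=1/r+\log r-1\le\log r\le\epsilon.$$

Finally, (3) and (10) give $\nabla\phi(\bar x)=r\,\nabla\phi(x(\lambda))=-r(c+\lambda e)$.
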